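# A SHORT PROOF OF LINEAR CONVERGENCE FOR A PROXIMAL-LIKE METHOD FOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bao, Fang and Li proved that a proximal-like algorithm for equilibrium problems in $\mathbb{R}^n$ converges linearly under four assumptions: the selected inequalities have a common solution, the bifunction satisfies a uniform Lipschitz condition, the selected system has bounded error bounds, and its individual inequalities have uniform bounded error bounds. We give a short, self-contained proof that uses only the first three. It needs no subgradients and does not reduce the proximal steps to projections. We also reprove the convergence theorem for their second algorithm, and show by an example that the fourth assumption does not follow from the other three.

*2020 Mathematics Subject Classification.* 49M37, 90C25, 90C33.

*Key words and phrases.* Equilibrium problems, proximal method, error bound, linear convergence.

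## 1. Introduction

Throughout, $K\subseteq\mathbb{R}^n$ is nonempty, closed and convex, and $f:K\times K\to\mathbb{R}$ is a continuous bifunction such that, for every $y\in K$,

**P1.** $f(y,y)=0$;

**P2.** $f(y,\cdot)$ is convex on $K$.

The associated equilibrium problem (EP) reads

$$\text{find } x^*\in K \text{ with } f(x^*,y)\ge 0 \text{ for every } y\in K. \tag{1.1}$$

The closed convex sets $L_f(y):=\{x\in K: f(y,x)\le 0\}$ give rise to a convex feasibility problem (CFP):

$$\text{find } x^*\in\bigcap_{y\in K}L_f(y). \tag{1.2}$$

The two problems are linked by the following known fact (cf. [7, Theorems 2.1 and 2.5]). Its proof is Minty's classical argument.

**Proposition 1.1.** *Let $x^*\in K$. If $f(w,x^*)\le0$ for all $w\in K$ in some neighborhood of $x^*$, then $x^*$ solves EP. In particular, every solution of CFP solves EP.*

*Proof.* Let $y\in K$ and $w:=(1-\tau)x^*+\tau y$. For small $\tau>0$,

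$$0=f(w,w)\le(1-\tau)f(w,x^*)+\tau f(w,y)\le\tau f(w,y).$$

Divide by $\tau$ and let $\tau\downarrow0$. □

Iusem and Sosa [7] approached EP by projecting successively onto sets $L_f(y^k)$, where $y^k$ indexes a nearly most violated constraint. Bao, Fang and Li [2] replaced the projection by the proximal step

$$x^{k+1}:=\arg\min_{x\in K}\Big\{[f(y^k,x)]_++\frac1{2\alpha_k}\|x-x^k\|^2\Big\}, \tag{1.3}$$

where $[t]_+:=\max\{t,0\}$. We assume that $\alpha_k\ge a$ for some $a>0$ and all $k$. The upper bound on $\{\alpha_k\}$ imposed in [2] will not be needed. Their two algorithms, whose numbers we keep, differ in the choice of $y^k$.

**Algorithm 1.2.** Fix $x^0\in K$ and nonnegative numbers $\varepsilon_k\to0$. For $k=0,1,\dots$:

*Step 1:* Let $\rho_k:=\max_{j\le k}\|x^j\|$ and $C_k:=\{y\in K:\|y\|\le\rho_k+1\}$. Pick $y^k\in C_k$ with

$$f(y,x^k)\le f(y^k,x^k)+\varepsilon_k\quad\text{for each } y\in C_k. \tag{1.4}$$

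*Step 2:* Obtain $x^{k+1}$ from (1.3).

**Algorithm 1.3.** Fix $x^0\in K$ and $\eta\in(0,1)$. For $k=0,1,\dots$:

*Step 1:* Pick $y^k\in K$ with

$$\eta\sup_{y\in K}f(y,x^k)\le f(y^k,x^k). \tag{1.5}$$

*Step 2:* Obtain $x^{k+1}$ from (1.3).

The main result of Bao, Fang and Li [2, Theorem 4.4] states that a sequence generated by Algorithm 1.3 converges linearly to a solution of EP provided that

(a) the set $L:=\bigcap_{k=0}^\infty L_f(y^k)$ is nonempty;

(b) $f$ satisfies the Lipschitz condition P3 of Section 4;

(c) the system $x\in K,\ \sup_k f(y^k,x)\le0$ has bounded error bounds (Definition 2.1);

(d) for each $\rho>0$ there is $\gamma'>0$ such that $\mathrm d(x,L_f(y^k))\le\gamma'[f(y^k,x)]_+$ for all $k$ and all $x\in K$ with $\|x\|<\rho$.

Their proof first shows that (1.3) eventually coincides with the projection onto $L_f(y^k)$. That step uses (d), a normal cone characterization of error bounds, and the sum rule and monotonicity for subdifferentials. The resulting projection method is then analyzed, and its limit is found in a nested family of sets.

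We prove the same conclusion from (a)–(c) alone. The usual inequality for a proximal step controls both the length of the step and the violation that remains after it. Factoring one difference of squares turns this into a bound on the violation *before* the step, to which (c) applies directly.

Several ingredients come from earlier work.

- The proximal inequality is standard; see Flåm and Antipin [6, Lemma 4.1]. Pătraşcu [8] also keeps its function value term, and works under a growth assumption on averaged Moreau envelopes.
- The recursion for squared distances goes back at least to Polyak [9], and the passage from distances to iterates is that of [3, Theorem 2.16]. For steps built from projections, a counterpart of our estimate (4.5) is [4, (3.8)].
- The closest result we know is that of Asi and Duchi [1, Lemma 4.1]; see also [5, Section 4.2]. For a nonnegative convex function $g$ with subgradient $v$ at $x$, it shows that a proximal step with parameter $\alpha$ reduces the squared distance to a zero of $g$ by at least $g(x)\min\{\alpha,g(x)/\|v\|^2\}$. It gives linear rates for stochastic problems without error bounds for the individual functions.

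The lemma of Asi and Duchi could also be adapted to remove (d). That route requires bounded subgradients, including at boundary points of $K$, and involves the two regimes of the minimum. The factorization (4.4) below avoids both, and it recovers the convergence ratio of [2]. No cited result is used in our proofs.

Section 2 fixes notation and proves the proximal inequality. Section 3 applies it to Algorithm 1.2. The main theorem is proved in Section 4, which does not depend on Section 3. Two examples are worked out in Section 5.

## 2. Notations and preliminaries

We write $\mathbb N=\{0,1,2,\dots\}$, and $\mathbf B(0,\rho)$ for the open Euclidean ball of radius $\rho$ about the origin. If $Z$ is nonempty, closed and convex, then $P_Z(x)$ is the point of $Z$ nearest to $x$, and $\mathrm d(x,Z):=\|x-P_Z(x)\|$.

Let $\{x^k\}$ and $\{y^k\}$ be generated by either algorithm. The closed convex set $L=\bigcap_{k\in\mathbb N}L_f(y^k)$ consists of the solutions of

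$$x\in K,\qquad F(x):=\sup_{k\in\mathbb N}f(y^k,x)\le0. \tag{2.1}$$

**Definition 2.1.** Suppose that $L\ne\emptyset$. The system (2.1) has *bounded error bounds* if to each $\rho>0$ there corresponds $\gamma>0$ with

$$\mathrm d(x,L)\le\gamma[F(x)]_+\quad\text{for each } x\in K\cap\mathbf B(0,\rho). \tag{2.2}$$

The length of the $k$th step and the violation remaining after it are denoted by

$$s_k:=\|x^{k+1}-x^k\|,\qquad t_k:=[f(y^k,x^{k+1})]_+.$$

**Lemma 2.2.** *For each $k\in\mathbb N$ and $z\in L_f(y^k)$,*

$$s_k^2+2at_k\le\|x^k-z\|^2-\|x^{k+1}-z\|^2. \tag{2.3}$$

*In particular, $\{\|x^k-z\|\}$ is nonincreasing for each $z\in L$.*

*Proof.* The point $u:=x^{k+1}$ minimizes $\varphi(x):=2\alpha_k[f(y^k,x)]_++\|x-x^k\|^2$ over $K$. The first term of $\varphi$ is convex. Expanding the second, we get for $\tau\in(0,1)$

$$\varphi(u)\le\varphi((1-\tau)u+\tau z)\le(1-\tau)\varphi(u)+\tau\varphi(z)-\tau(1-\tau)\|u-z\|^2.$$

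Subtract $(1-\tau)\varphi(u)$, divide by $\tau$ and let $\tau\downarrow0$ to obtain $\varphi(u)\le\varphi(z)-\|u-z\|^2$. Since $\varphi(u)\ge s_k^2+2at_k$ and $\varphi(z)=\|x^k-z\|^2$, this gives (2.3). □

## 3. Convergence analysis of Algorithm 1.2

The next theorem contains both assertions of [2, Theorem 3.5]. The sets $C_k$ are handled as in that paper. Taking $z=y^k$ in (2.3) allows the two assertions to be proved together, without a separate lemma on fixed points of the proximal map.

**Theorem 3.1.** *For Algorithm 1.2, the sequence $\{x^k\}$ converges if and only if $L\neq\emptyset$. In that case its limit lies in $L$ and solves EP.*

*Proof.* Assume that $L\ne\emptyset$ or that $\{x^k\}$ converges. Then $\{x^k\}$ is bounded, in the first case by Lemma 2.2. Hence $\rho_k$ increases to a finite limit $\bar\rho$, and $\|y^k\|\le\bar\rho+1$ for all $k$.

In the first case, apply (2.3) with a fixed $z\in L$. Its right side tends to $0$ because $\{\|x^k-z\|\}$ converges. In the second case, apply it with $z=y^k$, as P1 permits. Its right side is then at most $s_k(\|x^k-y^k\|+\|x^{k+1}-y^k\|)$, which tends to $0$. Thus $s_k\to0$ and $t_k\to0$ in both cases.

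Let $(x^*,y^*)$ be a cluster point of $\{(x^k,y^k)\}$. Since $s_k,t_k\to0$, continuity gives $f(y^*,x^*)\le0$. Each $y\in K\cap\mathbf B(0,\bar\rho+1)$ belongs to $C_k$ for large $k$, so (1.4) yields

$$f(y,x^*)\le f(y^*,x^*)\le0\quad\text{for each } y\in K\cap\mathbf B(0,\bar\rho+1). \tag{3.1}$$

As $\|x^*\|\le\bar\rho$, Proposition 1.1 shows that $x^*$ solves EP. For any $j\in\mathbb N$, putting $y=(1-\tau)y^j+\tau x^*$ in (3.1) and letting $\tau\downarrow0$ gives $f(y^j,x^*)\le0$. Hence $x^*\in L$. By Lemma 2.2 the sequence $\{\|x^k-x^*\|\}$ is nonincreasing. It has a subsequence tending to $0$, and so $x^k\to x^*$. □

## 4. Convergence analysis of Algorithm 1.3

The Lipschitz condition assumed in [2] is the following.

**P3.** To each $\rho>0$ there corresponds $l_\rho>0$ such that all the functions $f(y,\cdot)$, $y\in K$, are $l_\rho$-Lipschitz on $K\cap\mathbf B(0,\rho)$.

We can now prove [2, Theorem 4.4], with assumption (d) omitted.

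**Theorem 4.1.** *Suppose that Algorithm 1.3 generates $\{x^k\}$ and $\{y^k\}$, that $L\ne\emptyset$, that P3 holds, and that (2.1) has bounded error bounds. Then $\{x^k\}$ converges to a point $x^*$ that solves both CFP and EP, and there is $q\in(0,1)$ such that*

$$\|x^k-x^*\|\le2\,\mathrm d(x^0,L)\,q^k\quad\text{for each } k\in\mathbb N. \tag{4.1}$$

*Proof.* Write $d_k:=\mathrm d(x^k,L)$ and $z^k:=P_L(x^k)$. Lemma 2.2 with $z=z^k$ gives

$$s_k^2+2at_k\le d_k^2-d_{k+1}^2 \tag{4.2}$$

and

$$\|x^j-x^k\|\le\|x^j-z^k\|+\|z^k-x^k\|\le2d_k\quad\text{for each } j\ge k. \tag{4.3}$$

In particular, all the iterates lie in some ball $\mathbf B(0,\rho)$. Let $\gamma$ and $l_\rho$ be the constants of (2.2) and P3 for this ball, and choose $l\ge\max\{l_\rho,\,d_0/a\}$ with $\gamma l>\eta$.

Put $r_k:=(d_k^2-d_{k+1}^2)^{1/2}$. By (4.2), we have $s_k\le r_k\le d_k\le d_0\le al$ and

$$t_k\le\frac{r_k+s_k}{2a}\,(r_k-s_k)\le l\,(r_k-s_k). \tag{4.4}$$

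Using (1.5), P3 and (4.4) in turn, we obtain

$$\eta\sup_{y\in K}f(y,x^k)\le f(y^k,x^k)\le t_k+l s_k\le l r_k. \tag{4.5}$$

The error bound now gives $d_k\le\gamma[F(x^k)]_+\le\gamma l r_k/\eta$. Therefore

$$d_{k+1}^2=d_k^2-r_k^2\le q^2d_k^2,\qquad\text{where } q:=\Big(1-\frac{\eta^2}{\gamma^2l^2}\Big)^{1/2}\in(0,1).$$

Thus $d_k\le d_0q^k$. By (4.3), $\{x^k\}$ is a Cauchy sequence, and its limit $x^*\in K$ satisfies (4.1). Finally, $r_k\le d_k\to0$, so (4.5) yields $f(y,x^*)\le0$ for each $y\in K$. Hence $x^*$ solves CFP, and it solves EP by Proposition 1.1. □

**Remark 4.2.** The proof in [2] arrives at the ratio

$$q_0:=\Big(1-\frac{\eta^2}{\gamma^2l_\rho^2}\Big)^{1/2},$$

with the constants chosen so that $\gamma l_\rho>\eta$. This ratio is also valid without (d). Indeed, $d_m\le al_\rho$ for some $m$, and the proof above, started at $x^m$, allows $l=l_\rho$. So $\|x^k-x^*\|\le2d_mq_0^{k-m}$ for $k\ge m$, and there is $C>0$ with $\|x^k-x^*\|\le Cq_0^k$ for all $k$.

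The proof in [2] takes $C=2d_0$, although its recursion is derived only for large $k$. Example 5.2 shows that $C$ may have to be larger. This does not affect the statement of [2, Theorem 4.4], which leaves the constants unspecified.

## 5. Examples

The first example shows that Theorem 4.1 is strictly more general than [2, Theorem 4.4]. In it, no proximal step is a projection onto the selected level set.

**Example 5.1.** Let $K:=[0,\infty)$ and

$$f(y,x):=\frac{[x-y]_+^2}{x}\quad\text{for } x>0,\qquad f(y,0):=0.$$

Then P1 holds, and $f$ is continuous because $0\le f(y,x)\le x$. For $x>0$, the derivative of $f(y,\cdot)$ is $[1-y^2/x^2]_+$, which is nondecreasing in $x$ and lies in $[0,1]$. Hence P2 and P3 hold, with $l_\rho=1$. Moreover, $L_f(y)=[0,y]$ and $\sup_{y\in K}f(y,x)=x$.

Take $x^0=1$, $\eta=1/4$, $\alpha_k\equiv1$ and $y^k=x^k/2$, so that (1.5) holds. If $x^k>0$, the derivative of the objective in (1.3) is negative at $y^k$ and positive at $x^k$. By induction,

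$$0<y^k<x^{k+1}<x^k\qquad\text{and}\qquad x^k-x^{k+1}=1-\Big(\frac{x^k}{2x^{k+1}}\Big)^2. \tag{5.1}$$

The decreasing sequence $\{x^k\}$ converges, so (5.1) forces $x^{k+1}/x^k\to1/2$, and hence $x^k\to0$. Consequently $L=\{0\}$ and $F(x)=x=\mathrm d(x,L)$ on $K$. All the assumptions of Theorem 4.1 are satisfied.

On the other hand, for $h>0$,

$$\mathrm d(y^k+h,L_f(y^k))=h\qquad\text{and}\qquad f(y^k,y^k+h)=\frac{h^2}{y^k+h}.$$

Letting $h\downarrow0$ shows that (d) fails, even for each fixed $k$. Also, $x^{k+1}\notin L_f(y^k)$ for every $k$, by (5.1).

The second example concerns the constant $C$ in Remark 4.2.

**Example 5.2.** Let $K:=[0,\infty)$ and $f(y,x):=x-y$. Take $x^0=1$, $\eta=1/2$, $\alpha_k\equiv1/20$ and $y^k\equiv0$. Then $L=\{0\}$, and (a)–(d) hold with $\gamma=\gamma'=l_\rho=1$, so that $q_0=\sqrt3/2$. The iterates are $x^k=[1-k/20]_+$, with limit $x^*=0$, and

$$|x^{10}-x^*|=\frac12>\frac{243}{512}=2d_0q_0^{10}.$$

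Thus the requirement $l\ge d_0/a$ cannot simply be omitted from the choice of $q$ in (4.1), even when (d) holds.
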